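# Blind Super-resolution of Randomly Placed Sources with a Deterministic Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard guarantees for blind super-resolution assume that the unknown point spread functions lie in a subspace whose basis matrix has independent random rows. We show that this randomness can be removed when the sources are randomly placed. Fix any subspace whose correlation sidelobes are below an inverse power of $\log n$, where $n$ is the number of samples. Let the sources fall independently into resolution cells, with the expected occupancy and the expected sidelobe power at each cell also below inverse powers of $\log n$. Then, with high probability, nuclear norm minimization of the vectorized Hankel matrix is exact. This holds simultaneously for all amplitudes, all point spread functions in the subspace and all positions inside the cells, with no minimum separation. For $r$ uniformly placed sources, $n\gtrsim sr\,\mathrm{polylog}(n)$ samples suffice for every such $s$-dimensional subspace with total sidelobe energy $O(s)$, including an explicit family. For typical short sign filters, a local version of this bound holds, with the filter length in place of $n$.

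## 1. Introduction

In blind super-resolution, each of $r$ point sources is blurred by its own unknown point spread function (PSF). The sources and the PSFs must be found from $n$ low-frequency samples of the sum. The model is used in microscopy and in asynchronous multi-user communication. To make it well posed, one assumes that the PSFs lie in the column space of a known matrix $B\in\mathbb C^{n\times s}$.

Atomic norm minimization [2, 3] and Vectorized Hankel Lift (VHL) [4] are convex methods for this problem. The guarantees in [3, 4] need $n\gtrsim sr\,\mathrm{polylog}(n)$ samples. Mao and Chen [1] introduced the faster non-convex method PGD-VHL, and further non-convex methods appear in [5, 6]. All these analyses assume that the sources are separated or incoherent. They also assume that **the rows of $B$ are independent random vectors**.

The second assumption keeps the theory away from its applications. A PSF with independent centered Fourier coefficients is noise spread over the whole field of view, whereas a spreading code or an engineered blur is fixed and short. The assumption also gives no way to decide whether a given subspace works. The experiments in [1] point to another source of randomness. There the locations are drawn at random, and the Hankel methods are found to depend little on separation. This suggests asking which *fixed* subspaces allow nearly $n/s$ randomly placed sources to be recovered.

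We prove that low correlation sidelobes are enough. The condition can be checked with fast Fourier transforms. Only the resolution cells occupied by the sources need to be random, at inverse-polylogarithmic density. Everything else may be chosen adversarially afterwards. We also show that the condition is implied by stable recovery of a few sources. For bounded $s$ and bounded rows, every subspace that stably resolves all sets of $\mathrm{polylog}(n)$ grid sources lets VHL resolve $n/\mathrm{polylog}(n)$ uniformly random off-grid sources.

The closest earlier work is the average-case theory of deterministic dictionaries, due to Tropp [8] and, for blocks, to Bajwa, Duarte and Calderbank [9]. Our sidelobe levels correspond to the peak and quadratic-mean block coherences of [9]. The convex recovery results in [8, 9] concern finite dictionaries and require random signs or directions. Null space properties on random supports, for subsampled unitary matrices, are studied in [10]. Deterministic PSF subspaces are treated in [7] for isolated spikes. Xu et al. [11] showed, in the non-blind setting, that Hankel nuclear norm minimization can succeed without separation. Our proof rests on two further results: a block null space property on random cells that loses no power of $s$, and a deterministic transfer of this property from the grid to VHL.

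Section 2 describes the problem and the algorithm. Section 3 states the results, and Section 4 proves them. Section 5 gives examples and lower bounds, and Section 6 concludes.

## 2. Algorithm

### 2.1. Problem formulation

Write $\mathrm e(t)=e^{2\pi\mathrm it}$, and assume $n\ge3$ and $s\le n$. The samples are
$$y_j=\sum_{k=1}^r d_k\,\mathrm e(-j\tau_k)\,g_k[j],\qquad g_k=Bh_k,\qquad 0\le j<n .$$
The locations $\tau_k\in[0,1)$, amplitudes $d_k\in\mathbb C$ and coefficients $h_k\in\mathbb C^s$ are unknown. Let $b_j^{\mathsf H}$ be row $j$ of $B$, and let $a_\tau=(\mathrm e(-j\tau))_{0\le j<n}$. For $X=[x_0,\dots,x_{n-1}]\in\mathbb C^{s\times n}$, set $\mathcal A(X)_j=b_j^{\mathsf H}x_j$. Then
$$y=\mathcal A(X^\natural),\qquad X^\natural=\sum_{k=1}^r d_kh_ka_{\tau_k}^{\mathsf T}.$$

Let $n_1=\lceil n/2\rceil$ and $n_2=n+1-n_1$. The vectorized Hankel matrix $\mathcal H(X)\in\mathbb C^{sn_1\times n_2}$ has $(j,j')$ block $x_{j+j'}$. The column $x_j$ appears in it $w_j=\min(j+1,n-j)$ times. We study the VHL program of [4] without modification:
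$$\min_X\ \|\mathcal H(X)\|_*\quad\text{subject to}\quad\mathcal A(X)=y.\tag{2.1}$$
Given $X^\natural$, the locations and the products $d_kh_k$ are obtained by MUSIC and least squares [4].

For noisy data, put $\|z\|_B=\min\{\|V\|_F:\mathcal A(V)=z\}$. This equals $\|z\|_2/\sqrt s$ when all rows have norm $\sqrt s$. The noisy program is
$$\min_X\ \|\mathcal H(X)\|_*\quad\text{subject to}\quad\|\mathcal A(X)-y\|_B\le\zeta.\tag{2.2}$$

### 2.2. Projected subgradient method

Let $\mathcal P_y$ be the projection onto $\{X:\mathcal A(X)=y\}$. It adds $b_j(y_j-b_j^{\mathsf H}x_j)/\|b_j\|^2$ to each column $x_j$ with $b_j\ne0$. Let $\mathcal H^\dagger$ be the pseudoinverse of $\mathcal H$, which averages along anti-diagonals. We use geometrically decreasing steps, following Goffin [12].

> **Algorithm 1.** Set $X_0=\mathcal P_y(0)$ and $D_t=4\|\mathcal H(X_0)\|_*\,(1-\frac1{16n})^{t/2}$. For $t=0,1,\dots$, compute a compact SVD $\mathcal H(X_t)=U_t\Sigma_tV_t^{\mathsf H}$ and set
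> $$X_{t+1}=\mathcal P_y\Big(X_t-\frac{D_t}{4n}\,\mathcal H^\dagger(U_tV_t^{\mathsf H})\Big).$$

The method needs neither $r$ nor a tuning parameter. A step costs $O(sn^3)$ operations, which is more than a step of PGD-VHL.

## 3. Main results

Divide the circle into the resolution cells $I_m=[m/n,(m+1)/n)$, $m\in\mathbb Z_n$.

**Assumption 3.1.** The cell indices $m_1,\dots,m_r\in\mathbb Z_n$ are independent random variables with arbitrary distributions. We write
$$\nu(m)=\sum_{k=1}^r\mathbb P(m_k=m),\qquad\rho=\max_m\nu(m).$$

**Remark 3.1.** Independent uniform locations give $\nu\equiv r/n$. One may also take fixed positions at least $J$ cells apart and shift each independently by a uniform number of cells in $\{0,\dots,J-1\}$. This gives $\rho=1/J$.

A *receiver* is any fixed family $c_0,\dots,c_{n-1}\in\mathbb C^s$. Its *sidelobe matrices*, *peak sidelobe* and *expected sidelobe power* are
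$$R_m=\frac1n\sum_{j=0}^{n-1}(I-c_jb_j^{\mathsf H})\,\mathrm e(jm/n),\qquad
\varepsilon=\max_m\|R_m\|,\qquad
\beta=\max_i\sum_m\nu(m)\|R_{m-i}\|^2 .$$
Here $\|\cdot\|$ is the spectral norm for matrices and the Euclidean norm for vectors.

**Remark 3.2.** For the matched receiver $c_j=b_j$, the matrix $R_m$ measures how far the correlation matrix of the basis PSFs at lag $m$ is from its ideal value. Other receivers act as mismatched filters, like the contrast matrices of [13]. The receiver is used only in the analysis.

**Theorem 3.1.** *There is an absolute constant $c_\star>0$ with the following property. Let $B\in\mathbb C^{n\times s}$ be arbitrary, let $K\ge1$ be an integer, and put $\Lambda=K\log n$. Suppose that Assumption 3.1 holds and that, for some receiver,*
$$\rho\le c_\star\Lambda^{-4},\qquad\beta\le c_\star\Lambda^{-11},\qquad\varepsilon^2\le c_\star\Lambda^{-12}.\tag{3.1}$$
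*Then, with probability at least $1-3n^{-3}$, the statements below hold simultaneously for all matrices*
$$X^\natural=\sum_{k=1}^r\sum_{l=1}^Ku_{kl}\,a_{\tau_{kl}}^{\mathsf T},\qquad u_{kl}\in\mathbb C^s,\quad\tau_{kl}\in I_{m_k}.$$

1. *If $y=\mathcal A(X^\natural)$, then $X^\natural$ is the unique solution of (2.1).*
2. *If $\|y-\mathcal A(X^\natural)\|_B\le\zeta$, every solution $\tilde X$ of (2.2) satisfies $\|\mathcal H(\tilde X-X^\natural)\|_*\le10n\zeta$.*
3. *If $y=\mathcal A(X^\natural)$, the iterates of Algorithm 1 satisfy*
$$\|\mathcal H(X_t-X^\natural)\|_F^2\le16n\Big(1-\frac1{16n}\Big)^t\|\mathcal H(X^\natural)\|_F^2 .$$

**Remark 3.3.** The case $K=1$ is the model of Section 2. For $K>1$, each random cell may hold a cluster of $K$ arbitrarily close sources. No condition number or amplitude ratio enters.

**Remark 3.4.** For $K=1$ and independent uniform locations, (3.1) follows from
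$$\varepsilon\le c\log^{-6}n,\qquad n\ge C\Big(1+\sum_m\|R_m\|^2\Big)\,r\log^{11}n.\tag{3.2}$$
Here and below, $c$ and $C$ are positive absolute constants that may change from line to line. If the total sidelobe energy $\sum_m\|R_m\|^2$ is $O(s)$, the sample size is linear in $sr$ up to logarithms.

The next theorem does not assume that a receiver is given.

**Theorem 3.2.** *Let $B^{\mathsf H}B=nI$ and $\|b_j\|^2\le\mu_0s$ for all $j$. Suppose that $\|\mathcal A(V)\|\ge\gamma\|V\|_F$, with $\gamma>0$, whenever $V$ is a sum of at most $k_0$ grid sources $u\,a_{m/n}^{\mathsf T}$. If*
$$k_0\ge C\gamma^{-2}s\log^{12}n\qquad\text{and}\qquad n\ge C\gamma^{-2}\mu_0s^2r\log^{11}n,$$
*then the conclusion of Theorem 3.1 holds with $K=1$ for $r$ independent uniform cells.*

## 4. Proofs

Put $L=\log n$. For $V=[v_0,\dots,v_{n-1}]$, define
$$\hat V(m)=\sum_jv_j\,\mathrm e(jm/n),\qquad\|\hat V\|_1=\sum_{m\in\mathbb Z_n}\|\hat V(m)\| .$$
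Fourier inversion gives
$$V=\frac1n\sum_m\hat V(m)\,a_{m/n}^{\mathsf T}.\tag{4.1}$$
Substituting this into $\sum_j(I-c_jb_j^{\mathsf H})v_j\,\mathrm e(jm/n)$ yields
$$\hat V(m)-\sum_jc_j\,\mathcal A(V)_j\,\mathrm e(jm/n)=\sum_iR_{m-i}\hat V(i).\tag{4.2}$$
Note also that $\ker\mathcal A$ is preserved when the columns of $V$ are multiplied by arbitrary scalars.

### 4.1. A null space property on random cells

**Lemma 4.1** (matrix Chernoff bound). *Let $Y_k$ be independent Hermitian $d\times d$ matrices with $0\preceq Y_k\preceq I$. With probability at least $1-de^{-t}$,*
$$\sum_kY_k\preceq2\sum_k\mathbb EY_k+tI .$$

*Proof.* For fixed Hermitian $H$, one has $\mathbb E\operatorname{tr}\exp(H+Y)\le\operatorname{tr}\exp(H+\log\mathbb Ee^Y)$ by [14, Corollary 3.3]. Also $\log\mathbb Ee^{Y_k}\preceq\mathbb Ee^{Y_k}-I\preceq2\mathbb EY_k$. Iterating gives $\mathbb E\operatorname{tr}\exp\sum_k(Y_k-2\mathbb EY_k)\le d$. Now apply Markov's inequality. ∎

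**Proposition 4.2.** *Under Assumption 3.1 with $r\le n$, put $\eta^2=\beta+\varepsilon^2L$. With probability at least $1-2n^{-3}$, every $V\in\ker\mathcal A$ satisfies*
$$\sum_{k=1}^r\|\hat V(m_k)\|\le\big(64\rho+C\eta L^{3/2}\big)\|\hat V\|_1 .$$

For $s=1$, a bound of this kind can be obtained by symmetrization and contraction. A direct use of vector contraction [15] costs a factor $\sqrt s$, and hence a factor $s$ in the sample size. We instead combine Maurey's empirical method, as used in [16], with Lemma 4.1 applied to tensor powers. Taking several copies of a unit vector in place of a net is an idea suggested by quantum learning theory [17].

*Proof.* We may assume $\varepsilon>0$, since otherwise (4.2) gives $\ker\mathcal A=\{0\}$.

*Step 1: two events.* Apply Lemma 4.1 to the scalars $\|R_{m_k-i}\|^2/\varepsilon^2$ with $t=4L$, and take a union bound over $i$. With probability at least $1-n^{-3}$,
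$$\sum_k\|R_{m_k-i}\|^2\le4\eta^2\qquad\text{for all }i.\tag{4.3}$$

Let $p$ range over the powers of two in $[1,n]$, and put $\alpha_p=\eta/(p\sqrt L)$. For $\mathbf i=(i_1,\dots,i_p)\in\mathbb Z_n^p$, define
$$A_{\mathbf i}(m)=\frac1{\sqrt p}\,[R_{m-i_1},\dots,R_{m-i_p}],\qquad
\sigma_{\mathbf i}(m)^2=\frac1p\sum_{l=1}^p\|R_{m-i_l}\|^2,$$
$$\Gamma_{\mathbf i}(m)=\frac{A_{\mathbf i}(m)^{\mathsf H}A_{\mathbf i}(m)}{p\alpha_p^2+\sigma_{\mathbf i}(m)^2}.$$
Since $\|A_{\mathbf i}(m)\|\le\sigma_{\mathbf i}(m)$, we have $0\preceq\Gamma_{\mathbf i}(m)\preceq I$.

Apply Lemma 4.1 to $Y_k=I-(I-\Gamma_{\mathbf i}(m_k))^{\otimes p}$, with $d=(ps)^p\le n^{2p}$ and $t=7pL$. The total failure probability over all $p$ and $\mathbf i$ is at most $\sum_pn^{-4p}\le n^{-3}$. Test the resulting matrix inequality on $u^{\otimes p}$. For all $p$, all $\mathbf i$ and **all** unit vectors $u\in\mathbb C^{ps}$, we obtain
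$$\sum_k\Psi_{\mathbf i,u}(m_k)\le2\sum_m\nu(m)\Psi_{\mathbf i,u}(m)+7pL,\qquad
\Psi_{\mathbf i,u}(m):=1-\big(1-u^{\mathsf H}\Gamma_{\mathbf i}(m)u\big)^p.\tag{4.4}$$
From now on, fix cells for which (4.3) and (4.4) hold.

*Step 2: one scale.* Let $V\in\ker\mathcal A$ and $f=\hat V$, normalized so that $\|f\|_1=1$. Write $f(i)=\pi_iu_i$ with $\pi_i\ge0$ and $\|u_i\|=1$. Then $\pi$ is a probability vector, and $f(m)=\sum_i\pi_iR_{m-i}u_i$ by (4.2). Put $\sigma(m)^2=\sum_i\pi_i\|R_{m-i}\|^2$. By Jensen's inequality, (4.3) and the definition of $\beta$,
$$\|f(m)\|\le\sigma(m),\qquad\sum_k\sigma(m_k)^2\le4\eta^2,\qquad\sum_m\nu(m)\sigma(m)^2\le\eta^2.\tag{4.5}$$

Fix $p$. Draw $i_1,\dots,i_p$ independently from $\pi$, and let $\mathbb E'$ denote expectation over this draw. Put $u=p^{-1/2}(u_{i_1};\dots;u_{i_p})$, $\tilde f(m)=A_{\mathbf i}(m)u$ and $\Psi=\Psi_{\mathbf i,u}$. At each $m$,
$$\mathbb E'\tilde f=f,\qquad\mathbb E'\|\tilde f-f\|^2\le\sigma^2/p,\qquad\mathbb E'\sigma_{\mathbf i}^2=\sigma^2 .$$

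Let $\varphi_p(v)=\min(1,\|v\|^2/\alpha_p^2)$. For $x\in[0,1]$ we have $\frac12\min(1,px)\le1-(1-x)^p\le\min(1,px)$. Moreover,
$$p\,u^{\mathsf H}\Gamma_{\mathbf i}u=\frac{\|\tilde f\|^2/\alpha_p^2}{1+\sigma_{\mathbf i}^2/(p\alpha_p^2)} .$$
Together these give
$$\Psi\le\varphi_p(\tilde f)\le2\Psi+\frac{\sigma_{\mathbf i}^2}{p\alpha_p^2}.$$
Combine the first inequality with the concavity of $\min(1,\cdot)$. Combine the second with $\varphi_p(f)\le2\varphi_p(\tilde f)+2\|f-\tilde f\|^2/\alpha_p^2$. The results are
$$\mathbb E'\Psi\le\varphi_p(f)+\frac{\sigma^2}{p\alpha_p^2},\qquad
\varphi_p(f)\le4\,\mathbb E'\Psi+\frac{4\sigma^2}{p\alpha_p^2}.$$
Apply $\mathbb E'$ to (4.4), and use these two bounds, (4.5) and $\eta^2/(p\alpha_p^2)=pL$. We get
$$\sum_k\varphi_p(f(m_k))\le8\sum_m\nu(m)\,\varphi_p(f(m))+52pL.\tag{4.6}$$

*Step 3: all scales.* Put $\Phi(x)=\sum_p\min(\alpha_p,x^2/\alpha_p)$ for $x\ge0$. Summing two geometric series gives $\Phi(x)\le4x$. Multiplying (4.6) by $\alpha_p$ and summing over $p$ therefore yields
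$$\sum_k\Phi(\|f(m_k)\|)\le32\rho+C\eta L^{3/2}.$$

Let $\bar p>n/2$ be the largest value of $p$. If $\alpha_{\bar p}\le x\le\alpha_1$, some $\alpha_p$ lies in $[x/2,x]$, so $x\le2\Phi(x)$. Hence, for all $x\ge0$,
$$x\le2\Phi(x)+x^2/\alpha_1+\alpha_{\bar p}.$$
Sum this over $x=\|f(m_k)\|$. By (4.5), the second term contributes at most $4\eta\sqrt L$. The third contributes $r\alpha_{\bar p}\le2\eta$. This proves the proposition. ∎

### 4.2. From the grid to the continuum

This subsection is deterministic. Distances on $\mathbb R/\mathbb Z$ and on $\mathbb Z_n$ are wrap-around distances, and arcs are closed. Let $a_\tau^N$ consist of the first $N$ entries of $a_\tau$.

The first lemma says that a span of exponentials carries little mass at the two ends of the sampling window, and is nearly orthogonal to distant exponentials. The frequencies may be arbitrarily close.

**Lemma 4.3.** *There is an absolute constant $C_1\ge2$ with the following property. Let $q,\ell$ be positive integers with $\ell\le M:=n/(C_1q)$. Suppose that every arc of length $1/\ell$ contains at most $q$ of the points $\tau_1,\dots,\tau_r$. For $N\in\{n_1,n_2\}$, let $P_N$ be the orthogonal projection onto the span of the $a^N_{\tau_k}$. Let $J_N$ be the projection onto the first $\ell$ and last $\ell$ coordinates. Then*
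$$\|P_NJ_N\|^2\le\frac{Cq^2\ell}{n},\qquad
\|P_Na_t^N\|\le C\sqrt n\sum_k\frac1{1+M|t-\tau_k|}\quad\text{for all }t.$$

*Proof.* We may assume that the $\tau_k$ are distinct. Put $\lambda=e^{-1/M}$ and $\omega_k=\lambda\,\mathrm e(\tau_k)$. Consider the Blaschke product
$$\Theta(z)=\prod_k\frac{z-\omega_k}{1-\bar\omega_kz}$$
and the subspace $\mathcal K=H^2\ominus\Theta H^2$ of the Hardy space of the disc. We use two standard facts [18]. The space $\mathcal K$ is spanned by the functions $(1-\bar\omega_kz)^{-1}$. Its reproducing kernel at $\mathrm e(t)$ has squared norm
$$D(t):=|\Theta'(\mathrm e(t))|=\sum_k\frac{1-\lambda^2}{|\mathrm e(t)-\omega_k|^2}\le CM\sum_k\frac1{(1+M|t-\tau_k|)^2}\le C_0Mq.\tag{4.7}$$
Here $C_0$ is absolute. The last bound holds because each arc of length $1/M$ contains at most $q$ points.

*Step 1: high coefficients.* Let $F=\sum_jF[j]z^j\in\mathcal K$. Then $\bar\Theta F$ has only negative frequencies on the circle. With $\partial=(2\pi\mathrm i)^{-1}d/dt$, this gives $\langle\partial(\bar\Theta F),\bar\Theta F\rangle\le0$. Since $\partial\bar\Theta=-D\bar\Theta$, we obtain
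$$\sum_jj\,|F[j]|^2\le\int_0^1D(t)\,|F(\mathrm e(t))|^2\,dt\le C_0Mq\,\|F\|^2 .$$
Take $C_1\ge16C_0$, so that $C_0Mq\le N/8$. Then at least half of $\|F\|^2$ lies on the indices $j<N/4$.

Now let $f(j)=\sum_k\gamma_k\,\mathrm e(-j\tau_k)$ satisfy $\sum_{0\le j<N}|f(j)|^2=1$. The functions $F_i(z)=\sum_{j\ge0}f(i+j)\lambda^jz^j$ belong to $\mathcal K$. Hence $\|F_i\|^2\le2\sum_{0\le j<N/4}\lambda^{2j}|f(i+j)|^2$. For $0\le i\le\lceil N/2\rceil$, all indices $i+j$ in this sum are below $N$. For these $i$ we conclude that
$$\|F_i\|^2\le2,\qquad\sum_{i=0}^{\lceil N/2\rceil}\|F_i\|^2\le\frac2{1-\lambda^2}\le CM.\tag{4.8}$$

*Step 2: the second bound.* Put $G_i=\mathrm e(it)F_i(\mathrm e(t))$. Then $|G_i|\le\sqrt{D(t)}\,\|F_i\|$ and $f(i)\,\mathrm e(it)=G_i-\lambda G_{i+1}$. For $N'\le\lceil N/2\rceil$, (4.8) and Cauchy–Schwarz give
$$\Big|\sum_{0\le i<N'}f(i)\,\mathrm e(it)\Big|=\Big|G_0-G_{N'}+(1-\lambda)\sum_{i=1}^{N'}G_i\Big|\le C\sqrt{D(t)N/M}.$$
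The reflection $f(j)\mapsto\overline{f(N-1-j)}$ preserves the class of functions $f$. So the same bound holds for the other half of the indices. Taking the supremum over $f$ gives $\|P_Na_t^N\|^2\le CND(t)/M$. The second bound now follows from (4.7).

*Step 3: the first bound.* Let $S$ be the $\ell\times\ell$ lower shift matrix. Identify a polynomial $h$ of degree below $\ell$ with its coefficient vector. Multiplication by $\Theta$ is an isometry of $H^2$, and its adjoint sends $h$ to $\Theta(S)^{\mathsf H}h$. Therefore
$$\|P_{\mathcal K}h\|^2=\|h\|^2-\|\Theta(S)^{\mathsf H}h\|^2 .$$
Expanding $\log\Theta$ at $0$ shows that $\Theta(S)$ is a unimodular multiple of $e^{-T}$, where
$$T=\frac rM\,I+\sum_{j\ge1}\frac{2\sinh(j/M)}{j}\Big(\sum_k\mathrm e(-j\tau_k)\Big)S^j .$$
Let $E=[a^\ell_{\tau_1},\dots,a^\ell_{\tau_r}]$ and $\Omega_x=\operatorname{diag}(e^{jx})_{0\le j<\ell}$. Comparing entries gives
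$$T+T^{\mathsf H}=\int_{-1/M}^{1/M}\Omega_xEE^{\mathsf H}\Omega_x^{-1}\,dx .$$

The large sieve [19] states that an $\ell$-row Vandermonde matrix with $1/\ell$-separated frequencies has squared norm at most $2\ell$. Each $\tau_k$ has fewer than $2q$ other points within distance $1/\ell$. Greedy colouring therefore splits the points into at most $2q$ separated families, and $\|E\|^2\le4q\ell$. Since $\|\Omega_x\|\|\Omega_x^{-1}\|\le e$, we get
$$\theta:=\|T+T^{\mathsf H}\|\le8eq\ell/M .$$

Differentiating $\|e^{-xT^{\mathsf H}}h\|^2$ in $x$ shows that $\|e^{-T^{\mathsf H}}h\|^2\ge e^{-\theta}\|h\|^2$. Thus $\|P_{\mathcal K}h\|^2\le\theta\|h\|^2$. By duality, $\sum_{j<\ell}|F[j]|^2\le\theta\|F\|^2$ for all $F\in\mathcal K$. Taking $F=F_0$ gives
$$\sum_{0\le j<\ell}|f(j)|^2\le2e^2\theta\le Cq^2\ell/n .$$
Reflection handles the last $\ell$ coordinates. ∎

The next lemma is an elementary relative of Peller's description of trace class Hankel operators [20].

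**Lemma 4.4.** *Let $\ell\ge1$. Given $V$, let $V'$ have columns $(1-w_j/\ell)_+v_j$, and put $V''=V-V'$. Then*
$$\|\mathcal H(V')\|_*\le\|\mathcal H(V)\|_*,\qquad\|\widehat{V''}\|_1\le\frac{3n}{\ell}\,\|\mathcal H(V)\|_* .$$

*Proof.* Let $\psi\ge0$ be continuous, convex and nonincreasing on $[0,(n+1)/2]$. The periodic function $\psi(\operatorname{dist}(x,(n+1)\mathbb Z))$ is a nonnegative mixture of a constant and autocorrelations of arcs, as in Pólya's criterion. Its Fourier coefficients are therefore nonnegative and sum to $\psi(0)$.

Evaluating at $x=j+1$ expresses $\psi(w_j)$ as a combination of modulations $\mathrm e(j\vartheta)$ with total absolute weight $\psi(0)$. Modulating the columns of $V$ multiplies $\mathcal H(V)$ on both sides by diagonal unitaries. Hence
$$\big\|\mathcal H\big([\psi(w_j)v_j]_j\big)\big\|_*\le\psi(0)\,\|\mathcal H(V)\|_* .\tag{4.9}$$
The choice $\psi(x)=(1-x/\ell)_+$ proves the first claim.

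Both $\psi_1(x)=\ell^{-1}(1-x/\ell)_+$ and $\psi_2(x)=\psi_1(x)+1/\max(x,\ell)$ are admissible in (4.9). So the matrix $U=[v_j/\max(w_j,\ell)]_j$ satisfies $\|\mathcal H(U)\|_*\le(3/\ell)\|\mathcal H(V)\|_*$. Column $j$ of $V''$ is $w_j$ times column $j$ of $U$. Thus
$$\widehat{V''}(m)=\sum_{j,j'}\mathcal H(U)_{jj'}\,\mathrm e\big((j+j')m/n\big).$$
For a rank-one matrix $xx'^{\mathsf T}$ in place of $\mathcal H(U)$, the right side is a product of two Fourier transforms. By Cauchy–Schwarz and Parseval, its norms sum over $m$ to at most $n\|x\|\|x'\|$. The SVD of $\mathcal H(U)$ now gives $\|\widehat{V''}\|_1\le n\|\mathcal H(U)\|_*$. ∎

**Proposition 4.5** (transfer principle). *There are absolute constants $C_2,c_2>0$ with the following property. Let $\tau_k\in I_{m_k}$ for $1\le k\le r$, and let $q\ge1$ be an integer with $n\ge C_2q^2$. Suppose that*

*(a) every arc of length $C_2q^2/n$ contains at most $q$ of the $\tau_k$;*

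*(b) $\sum_k\|\hat V(m_k)\|\le\delta\|\hat V\|_1$ for all $V\in\ker\mathcal A$, where $\delta\le c_2/(q^3L)$.*

*Then, for every $X=\sum_ku_ka_{\tau_k}^{\mathsf T}$ and every $V\in\ker\mathcal A$,*
$$\|\mathcal H(X+V)\|_*\ge\|\mathcal H(X)\|_*+\tfrac14\|\mathcal H(V)\|_* .\tag{4.10}$$

*Proof.* Put $\ell=\lceil n/(C_2q^2)\rceil\le2n/(C_2q^2)$. If $C_2\ge2C_1$, Lemma 4.3 applies. Let $P=P_{n_1}\otimes I_s$, $Q=P_{n_2}^{\mathsf T}$, $Z=\mathcal H(X)$ and $W=\mathcal H(V)$. Since $\mathcal H(ua_\tau^{\mathsf T})=(a_\tau^{n_1}\otimes u)(a_\tau^{n_2})^{\mathsf T}$, we have $Z=PZQ$. Split $V=V'+V''$ as in Lemma 4.4.

The matrix $\mathcal H(V')$ is supported on its first and last $\ell$ block rows, and also on its first and last $\ell$ columns. Therefore
$$\|P\mathcal H(V')\|_*\le\|P_{n_1}J_{n_1}\|\,\|W\|_*\le\tfrac18\|W\|_*,$$
once $C_2$ is fixed large enough.

For $V''$, use (4.1) and the second bound of Lemma 4.3. Since $M\le n/2$ and $|\tau_k-m_k/n|\le1/n$, replacing $\tau_k$ by $m_k/n$ costs at most a factor $2$. We get
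$$\|P\mathcal H(V'')\|_*\le\frac{\sqrt{n_2}}n\sum_m\|\widehat{V''}(m)\|\,\|P_{n_1}a^{n_1}_{m/n}\|
\le C\sum_{i\in\mathbb Z_n}\frac{\sum_k\|\widehat{V''}(m_k+i)\|}{1+M|i|/n}.$$
The matrix $[\mathrm e(ji/n)v''_j]_j$ lies in $\ker\mathcal A$, and its transform is $\widehat{V''}(\cdot+i)$. By (b), each numerator is at most $\delta\|\widehat{V''}\|_1$. Also $\sum_i(1+M|i|/n)^{-1}\le CqL$. Lemma 4.4 then gives
$$\|P\mathcal H(V'')\|_*\le CqL\cdot\delta\cdot3C_2q^2\,\|W\|_*\le\tfrac18\|W\|_*$$
for $c_2$ small enough.

Thus $\|PW\|_*\le\frac14\|W\|_*$. The same estimates with $N=n_2$ give $\|WQ\|_*\le\frac14\|W\|_*$. Deleting off-diagonal blocks does not increase the nuclear norm, so
$$\begin{aligned}\|Z+W\|_*&\ge\|Z+PWQ\|_*+\|(I-P)W(I-Q)\|_*\\&\ge\|Z\|_*+\|W\|_*-2\|PW\|_*-\|WQ\|_* .\end{aligned}$$
This proves (4.10). ∎

### 4.3. Proof of Theorem 3.1

Put $q=K\lceil6L\rceil\le7\Lambda$. For small $c_\star$, (3.1) gives $3C_2q^2\rho\le1$. Since $1\le r\le\rho n$, it follows that $r\le n$ and $n\ge3C_2q^2$.

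An arc of length $C_2q^2/n$ lies in a run of $\lfloor3C_2q^2\rfloor$ consecutive cells. The expected number of indices $m_k$ in such a run is at most $1$. Apply Lemma 4.1 with $d=1$ and $t=4L$ to each of the $n$ runs. With probability at least $1-n^{-3}$, every run contains at most $2+4L\le6L$ of the $m_k$.

Intersect this event with that of Proposition 4.2. Both depend only on the cells. We apply Proposition 4.5 to the $Kr$ points $\tau_{kl}$, listing each cell $K$ times. Condition (a) has just been checked. Condition (b) holds with
$$\delta=K\big(64\rho+C\eta L^{3/2}\big)\le C\sqrt{c_\star}\,K\Lambda^{-4}\le\frac{c_2}{q^3L}$$
if $c_\star$ is small. So (4.10) holds for every admissible $X^\natural$, which proves statement 1.

For statement 2, write $\tilde X-X^\natural=V+E$ with $V\in\ker\mathcal A$ and $\|E\|_F\le2\zeta$. Then $\|\mathcal H(E)\|_*\le\sqrt n\,\|\mathcal H(E)\|_F\le2n\zeta$. Optimality and (4.10) give
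$$\|\mathcal H(X^\natural)\|_*\ge\|\mathcal H(\tilde X)\|_*\ge\|\mathcal H(X^\natural)\|_*+\tfrac14\|\mathcal H(V)\|_*-2n\zeta .$$
Hence $\|\mathcal H(V)\|_*\le8n\zeta$, and the statement follows.

For statement 3, use the inner product $\operatorname{Re}\langle\mathcal H(X),\mathcal H(X')\rangle=\operatorname{Re}\sum_jw_jx_j^{\mathsf H}x'_j$. The projection $\mathcal P_y$ is orthogonal for it, because it acts on each column separately. The matrix $\mathcal H^\dagger(U_tV_t^{\mathsf H})$ is a subgradient of $\|\mathcal H(\cdot)\|_*$ at $X_t$, with squared norm at most $n$.

Put $\Delta_t=\|\mathcal H(X_t-X^\natural)\|_F$. By (4.10), the objective gap at $X_t$ is at least $\Delta_t/4$. Hence $\Delta_0\le D_0$ and
$$\Delta_{t+1}^2\le\Delta_t^2-\frac{D_t\Delta_t}{8n}+\frac{D_t^2}{16n}.$$
The right side is convex in $\Delta_t$, and is at most $D_{t+1}^2$ at both $\Delta_t=0$ and $\Delta_t=D_t$. By induction, $\Delta_t\le D_t$ for all $t$. Finally, $X_0$ is the feasible point of least norm, so $D_0\le4\sqrt n\,\|\mathcal H(X^\natural)\|_F$. ∎

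### 4.4. Proof of Theorem 3.2

We construct a receiver that satisfies (3.2). The hypotheses imply $\gamma\le1\le\mu_0$.

The first step is a sampling argument, as in [21]. Given $V\ne0$, draw $i$ with probability $\|\hat V(i)\|/\|\hat V\|_1$, and set
$$V_1=\frac{\|\hat V\|_1}{n}\,\frac{\hat V(i)}{\|\hat V(i)\|}\,a_{i/n}^{\mathsf T}.$$
Then $\mathbb EV_1=V$ by (4.1), and $\|\mathcal A(V_1)\|^2=\|\hat V\|_1^2/n$. The average $\bar V$ of $k_0$ independent copies is a sum of at most $k_0$ grid sources. Therefore
$$\gamma^2\|V\|_F^2\le\gamma^2\,\mathbb E\|\bar V\|_F^2\le\mathbb E\|\mathcal A(\bar V)\|^2\le\|\mathcal A(V)\|^2+\frac{\|\hat V\|_1^2}{nk_0}.$$
Since $\|\hat V(0)\|\le\sqrt n\,\|V\|_F$, every $V$ satisfies
$$\|\hat V(0)\|\le\frac{\sqrt n}{\gamma}\|\mathcal A(V)\|+\frac{\|\hat V\|_1}{\gamma\sqrt{k_0}} .$$

By the Hahn–Banach theorem, coordinate $l$ of $\hat V(0)$ is a sum of two linear functionals, each bounded by one of the two terms on the right. The first has the form $\sum_jc_j[l]\,\mathcal A(V)_j$ with $\sum_j|c_j[l]|^2\le n/\gamma^2$. This defines the receiver.

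By (4.2), the second functional is coordinate $l$ of $\sum_iR_{-i}\hat V(i)$. So every row of every $R_m$ has norm at most $1/(\gamma\sqrt{k_0})$, and $\varepsilon^2\le s/(\gamma^2k_0)$. Parseval's identity gives
$$\sum_m\|R_m\|^2\le\frac1n\sum_j\|I-c_jb_j^{\mathsf H}\|_F^2\le2s+\frac{2\mu_0s^2}{\gamma^2}\le\frac{4\mu_0s^2}{\gamma^2}.$$
The assumed bounds on $k_0$ and $n$ now imply (3.2). ∎

## 5. Examples

In this section $K=1$ and $c_j=b_j$. In the first three examples, the cells satisfy Assumption 3.1 with $\rho\le c_\star\log^{-4}n$. Note that $\beta\le r\varepsilon^2$ always holds.

We use the following consequence of the matrix Bernstein inequality [14, Theorem 1.6]. Let $Z_t$ be independent centered $s\times s$ matrices. Suppose that $\|Z_t\|$, $\|\sum\mathbb EZ_tZ_t^{\mathsf H}\|$ and $\|\sum\mathbb EZ_t^{\mathsf H}Z_t\|$ are all at most $\theta\le1/L$. Then $\|\sum Z_t\|^2\le C\theta L$ with probability at least $1-n^{-5}$.

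**An explicit subspace.** Let $Q=s+1$ be a prime power, and let $n=Q^d-1$ with $d\ge2$. Let $g$ generate $\mathbb F_{Q^d}^\times$, and let $\operatorname{Tr}$ be the trace to $\mathbb F_Q$. Index the standard basis of $\mathbb C^s$ by $\mathbb F_Q^\times$, and set
$$b_j=(n/Q^{d-1})^{1/2}\,e_{\operatorname{Tr}(g^j)},$$
with $b_j=0$ when the trace vanishes. Then $R_0=0$.

For $m\ne0$, the matrix $R_m$ is diagonal. Its entries are $-Q^{1-d}\sum_{\operatorname{Tr}x=a}\chi(x)$ for $a\in\mathbb F_Q^\times$, where $\chi(g^j)=\mathrm e(jm/n)$. With a nontrivial additive character $\psi$ of $\mathbb F_Q$,
$$\sum_{\operatorname{Tr}x=a}\chi(x)=\frac1Q\Big(\sum_{t\in\mathbb F_Q^\times}\bar\chi(t)\psi(-at)\Big)\Big(\sum_{x\ne0}\chi(x)\psi(\operatorname{Tr}x)\Big).$$
These Gauss sums have moduli at most $Q^{1/2}$ and $Q^{d/2}$. Hence $\varepsilon^2\le(s+1)/(n+1)$, and Theorem 3.1 applies when
$$n\ge Cs\,(r+\log n)\log^{11}n .$$

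**Short PSFs.** Let the basis PSFs be sign filters of length $n_0\le n/2$, so that
$$b_j=n_0^{-1/2}\sum_{t=0}^{n_0-1}\xi_t\,\mathrm e(jt/n),\qquad\xi_t\in\{\pm1\}^s .$$
Then $R_m=0$ for $|m|\ge n_0$. For the other lags, $R_m=\mathbf 1_{m=0}I-n_0^{-1}\sum_t\xi_t\xi_{t+m}^{\mathsf T}$, where both indices run over $[0,n_0)$. Let $r_0$ be the largest expected number of sources in $n_0$ consecutive cells. For every choice of signs, $\beta\le2r_0\varepsilon^2$.

Now take uniform random signs and $n_0\ge sL$. For $m\neq0$, splitting the sum by the parity of $\lfloor t/|m|\rfloor$ gives two sums of independent centered matrices. The matrix $R_0$ is already such a sum. Bernstein's inequality with $\theta=s/n_0$ shows that $\varepsilon^2\le CsL/n_0$ for all but a fraction $n^{-3}$ of the sign patterns. For each of these fixed patterns, Theorem 3.1 applies when
$$n_0\ge Cs\,(r_0+\log n)\log^{12}n .$$
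In particular, filters of length $s\,\mathrm{polylog}(n)$ support $n/(s\,\mathrm{polylog}(n))$ uniformly placed sources.

**Independent rows.** In the model of [1], the rows are independent, with $\mathbb Eb_jb_j^{\mathsf H}=I$ and $\|b_j\|^2\le\mu_0s$. Suppose that $n\ge C\mu_0s(r+\log n)\log^{12}n$. Bernstein's inequality with $\theta=\mu_0s/n$ gives $\varepsilon^2\le C\mu_0sL/n$ with probability at least $1-n^{-4}$. On this event (3.1) holds, so the usual model is covered as well.

**The sample sizes are optimal up to logarithms.** For $r\le n$ distinct locations, the matrices $X^\natural$ form a space of dimension $sr$. Recovering all of them requires $n\ge sr$. For short filters, the data from $k$ distinct grid sources in $n_0$ consecutive cells lie in a space of dimension at most $2n_0-1$. Recovering all their coefficients requires $sk<2n_0$.

**The cells cannot be arbitrary.** Let $n=p^2$ with $p$ odd, $s=2$ and $b_j^{\mathsf H}=(1,\mathrm e(j^2/n))$. Quadratic Gauss sums give $\|R_m\|=n^{-1/2}$ for all $m$. Place $p$ sources at the points $k/p$, each with $d_kh_k=(1,-1)^{\mathsf T}$. Column $j$ of $X^\natural$ vanishes unless $p\mid j$, and in that case $\mathrm e(j^2/n)=1$. So $\mathcal A(X^\natural)=0$.

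These $\sqrt n$ widely separated sources are invisible, although $\varepsilon=\beta=n^{-1/2}$. For large $n$, shifting each of them independently and uniformly over $\lceil C\log^4n\rceil$ cells restores (3.1). With high probability, every choice of coefficients is then recovered.

## 6. Conclusion

When the sources occupy independent random cells at inverse-polylogarithmic density, a checkable sidelobe condition can replace the random subspace assumption in blind super-resolution. VHL is then exact and stable with no minimum separation. Its sample size is optimal up to logarithms for an explicit family of subspaces and for typical short sign filters.

The results have three limits. The logarithmic exponents are large and have not been optimized. Theorem 3.2 has $s^2$ where the examples achieve $s$. The guarantees concern VHL and Algorithm 1, and it remains open whether PGD-VHL succeeds under (3.1).
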